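# INTERIOR PATH FOLLOWING WITH A FIXED CONSTRAINT MATRIX: THE LONGEST SAFE NEWTON STEP

Claude

*Autonomous unpublished manuscript*

The short step primal-dual algorithm multiplies the penalty parameter by $1-\delta/\sqrt n$ and takes a full Newton step. We ask whether a particular constraint matrix $A$ can permit longer steps for all right-hand sides and costs. The step from a point of the central path is always feasible exactly when $\delta\le 2\sqrt n/(1+\sqrt\kappa)$, where the integer $\kappa$ is determined by the sign patterns in the null space and row space of $A$. If $A$ is connected, that is, does not split into independent blocks, then $n/2<\kappa\le n$. We also consider sequences of targets, fixed in advance, whose full Newton steps stay interior and keep the complementarity products within fixed factors of the targets for all data. For every connected $A$, such a sequence needs $(1-o(1))\sqrt{n/8}\,\ln(1/\varepsilon)$ steps to reduce the duality gap by the factor $\varepsilon$. Computing $\kappa$ is NP-hard, even for network matrices.

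*Key words:* Interior-point methods, linear programming, full Newton step, lower bounds, oriented matroids.

## 1. Introduction

We study linear programs in the standard form

$$(\mathrm P)\qquad \min\ c^{\mathrm T}x\quad\text{s.t.}\quad Ax=b,\ \ x\ge0,$$

in which the $m\times n$ matrix $A$ is fixed while $b$ and $c$ vary. The algorithm of Monteiro and Adler [12] multiplies the penalty parameter by $1-\delta/\sqrt n$ at each iteration and takes one full Newton step. It has no line search, so its iteration count is known beforehand. For this reason, methods of the same type are used to certify running times in real-time control [18].

After proving their main theorem, Monteiro and Adler ask how large $\delta$ may be if the new point is only required to be feasible. For a step from the central path, their estimates give a value that tends to $\sqrt2$. These estimates use nothing about $A$ except its number of columns. One might expect a sparse matrix, a totally unimodular matrix, or a matrix with few rows to permit longer steps. A block diagonal matrix does, since $n$ can be replaced by the size of the largest block. We show that no other structure helps by more than a constant factor.

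Consider a vector in the null space of $A$ and a vector in its row space that have opposite signs in at most one coordinate. Let $\kappa(A)-1$ be the largest number of coordinates in which two such vectors can both be positive. Our results are the following.

(i) The full step from the central path is feasible for all $b$ and $c$ if and only if $\delta\le2\sqrt n/(1+\sqrt{\kappa(A)})$. This is a special case of an exact criterion for arbitrary starting products and targets.

(ii) If $A$ is connected, then $(n+1)/2\le\kappa(A)\le n$. The threshold in (i) then lies between $2-o(1)$ and $2\sqrt2$.

(iii) Let $A$ be connected, and fix any sequence of targets, not necessarily on the central path. Suppose that, for all $b$ and $c$, its full Newton steps stay interior and keep the complementarity products within fixed factors of the targets. Then it needs $(1-o(1))\sqrt{n/8}\,\ln(1/\varepsilon)$ steps to reduce the gap by the factor $\varepsilon$. The algorithm of [12], with a suitable $\delta$, attains this rate up to a factor $\sqrt6+o(1)$.

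(iv) No variable grows by more than the factor $\kappa(A)$ along a central path as the parameter decreases, and this is sharp for every $A$. Computing $\kappa(A)$ is NP-hard.

The closest earlier estimate is the bound of Mizuno, Todd and Ye [11] on the second order term of a Newton step, which holds for all matrices and gives the constant $2$ in (ii). Theorem 4.1 below replaces it by the exact value for each matrix. Statement (iv) does the same for the factor $n$ of Vavasis and Ye [17].

Lower bounds on the number of iterations were obtained by Todd and Ye [16], Deza, Nematollahi and Terlaky [4], and Allamigeon et al. [2]. They allow adaptive steps, which (iii) does not, but they require specially constructed matrices. Nesterov and Todd [13] obtain the order $\sqrt n\ln(1/\varepsilon)$ on every problem for steps that are short in the local barrier norm. Full Newton steps need not be short in that norm, as the block diagonal case shows. The methods of [17], [3] and [9] profit from the structure of the problem by adapting their steps or weights to the current point.

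Section 2 fixes the notation, and Section 3 describes the algorithms under study. Section 4 proves (i)–(iii), Section 5 proves (iv), and Section 6 discusses the scope of the results.

## 2. Theoretical background

The dual of (P) is

$$(\mathrm D)\qquad \max\ b^{\mathrm T}y\quad\text{s.t.}\quad A^{\mathrm T}y+z=c,\ \ z\ge0.$$

As in [12], $W$ is the set of feasible points $w=(x,y,z)$ with $x>0$ and $z>0$. We write $X=\operatorname{diag}(x)$, and similarly for other vectors. The vector of ones is $e$, and the $i$th unit vector is $e_i$.

**Assumption 2.1.** (a) $A$ is a real matrix of rank $m$, and $n\ge2$.

(b) The vectors $b$ and $c$ range over all data for which $W$ is non-empty.

Let $f(w)=XZe$ be the complementarity vector and $g(w)=x^{\mathrm T}z$ the duality gap. The central path consists of the points $w(\mu)\in W$, $\mu>0$, uniquely determined by $f(w(\mu))=\mu e$ [10].

The Newton direction $\Delta w(w,t)$ at $w\in W$ for a target $t\in\mathbb R^n$ solves

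$$Z\Delta x+X\Delta z=f(w)-t,\qquad A\Delta x=0,\qquad A^{\mathrm T}\Delta y+\Delta z=0. \tag{2.1}$$

Since $\Delta x^{\mathrm T}\Delta z=0$, the point $\hat w=w-\Delta w$ satisfies

$$f_i(\hat w)=t_i+\Delta x_i\Delta z_i,\qquad g(\hat w)=e^{\mathrm T}t,\qquad \frac{\hat x_i}{x_i}+\frac{\hat z_i}{z_i}=1+\frac{t_i}{f_i(w)}. \tag{2.2}$$

Let $N$ be the null space of $A$, so that $N^\perp$ is its row space. For a positive diagonal matrix $D$, let $P_D$ be the orthogonal projection onto $D^{-1}N$. Take $D=(Z^{-1}X)^{1/2}$ and $s=f(w)$, and put

$$r_j=(s_j-t_j)/\sqrt{s_j},\qquad j=1,\dots,n. \tag{2.3}$$

Then (2.1) says that $D^{-1}\Delta x=P_Dr$ and $D\Delta z=r-P_Dr$. Hence

$$\Delta x_i\Delta z_i=\pi_i(P_D,r),\qquad\text{where}\quad \pi_i(P,r)\equiv(Pr)_i\,(r-Pr)_i. \tag{2.4}$$

We use three elementary facts.

1. Any positive vectors $x,z$ form a point of $W$ for the data $b=Ax$, $c=z$. So, when $f(w)$ is given and the data vary, $D$ is arbitrary.
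2. The $x$ and $z$ parts of a Newton step depend on $A$ only through $N$. They are continuous in $x>0$, $z>0$ and the orthogonal projection onto $N$. We therefore apply all our definitions to subspaces as well as matrices.
3. The scaling $(N,x,z)\mapsto(D^{-1}N,D^{-1}x,Dz)$ preserves $f$, Newton steps and central paths.

The matrix $A$ is *connected* if any two columns lie in a common circuit, that is, a minimal dependent set of columns. Otherwise, row operations and a permutation of the columns make $A$ block diagonal [14, Chapter 4], and (2.1) splits accordingly. A single row without zeros is connected. So is the node-arc incidence matrix, with one row removed, of a loopless 2-connected graph.

**Definition 2.1.** An *$i$-pair* is a pair $\xi\in N$, $\zeta\in N^\perp$ such that $\xi_j\zeta_j\ge0$ for all $j\ne i$. For $r\in\mathbb R^n$, let

$$\omega_i(r)=\max_{i\text{-pairs }(\xi,\zeta)}\ \sum\{r_j^2:\ j\ne i,\ r_j\xi_j>0,\ r_j\zeta_j>0\}.$$

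Finally, let $\kappa=\kappa(A)=1+\max_i\omega_i(e)$.

These quantities depend on $A$ only through the sign patterns in $N$ and $N^\perp$, that is, through its oriented matroid.

## 3. The algorithm

We extend the algorithm of [12] by allowing arbitrary targets, as in [7]. A *schedule* is a sequence $t^0,\dots,t^K$ of positive $n$-vectors. It may depend on $A$ in any way, but not on $b$ or $c$.

**Algorithm 3.1.**

*Step 0:* Let a schedule be given, together with $w^0\in W$ such that $f(w^0)=t^0$. Put $k:=0$.

*Step 1:* If $k=K$, stop.

*Step 2:* Compute $w^{k+1}:=w^k-\Delta w(w^k,t^{k+1})$.

*Step 3:* Increase $k$ by one and return to Step 1.

The schedule of [12] is $t^k=(1-\delta/\sqrt n)^k\mu_0e$. For any schedule, (2.2) gives $g(w^k)=e^{\mathrm T}t^k$. We consider guarantees both for one step and for a whole run.

**Definition 3.1.** Let $s>0$ and $t\in\mathbb R^n$. The step from $s$ to $t$ is *safe* for $A$ if, for all data and all $w\in W$ with $f(w)=s$, the point $\hat w=w-\Delta w(w,t)$ has $\hat x\ge0$ and $\hat z\ge0$.

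**Definition 3.2.** Let $0<\gamma\le1\le\beta$. A schedule is *$(\gamma,\beta)$-valid* for $A$ if, for all data, the iterates of Algorithm 3.1 lie in $W$ and satisfy

$$\gamma t^k\le f(w^k)\le\beta t^k,\qquad k=0,\dots,K. \tag{3.1}$$

A damped step, or a step with another right-hand side in the first equation of (2.1), is a full step for a suitable $t$. So Definition 3.1 covers every such step whose feasibility follows from $A$, $f(w)$ and the right-hand side alone. Definition 3.2 constrains only the points that the algorithm actually reaches, and does not require the steps to be safe.

## 4. Step length results

We first state the two main theorems and draw their consequences. Their proofs occupy the second half of the section.

**Theorem 4.1.** *Let $s>0$ and $t\in\mathbb R^n$, and define $r$ by* (2.3).

(a) *For each $i$, the infimum of $f_i(w-\Delta w(w,t))$, over all data and all $w\in W$ with $f(w)=s$, equals $t_i-\omega_i(r)/4$.*

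(b) *The step from $s$ to $t$ is safe if and only if $\omega_i(r)\le4t_i$ for all $i$. If these inequalities are strict, the new point always lies in $W$.*

(c) *If $A$ is connected, then $\frac12\sum_{j\ne i}r_j^2\le\omega_i(r)\le\sum_{j\ne i}r_j^2$ for all $i$.*

**Theorem 4.2.** *If $A$ is connected, then every $(\gamma,\beta)$-valid schedule satisfies*

$$e^{\mathrm T}t^{k+1}\ \ge\ \Bigl(1-\sqrt{8/n}-2\beta/n\Bigr)\,e^{\mathrm T}t^k,\qquad 0\le k<K.$$

The first consequence answers the question of [12], for a step from the central path, for each matrix separately.

**Corollary 4.1.** *Let $0<\delta<\sqrt n$. The step from $\mu e$ to $(1-\delta/\sqrt n)\mu e$ is safe if and only if*

$$\delta\le\delta(A)\equiv\frac{2\sqrt n}{1+\sqrt{\kappa(A)}}.$$

*If $A$ is connected, then $(n+1)/2\le\kappa(A)\le n$, and so $\delta(A)<2\sqrt2$.*

**Proof.** Put $\sigma=1-\delta/\sqrt n$. Then $r=(1-\sigma)\sqrt\mu\,e$, and the criterion in (b) reads $(\kappa-1)(1-\sigma)^2\le4\sigma$. This is equivalent to $\sqrt\kappa\,(1-\sigma)\le1+\sigma$, that is, to $\delta\le\delta(A)$. The bounds on $\kappa$ follow from (c) with $r=e$. □

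Both bounds on $\kappa$ are sharp. For $A=e^{\mathrm T}$, the pair $\xi=e-ne_i$, $\zeta=e$ gives $\kappa=n$. For a single row with $n/2$ entries $1$ and $n/2$ entries $-1$, a vector of $N^\perp$ has at most $n/2$ positive entries, so $\kappa=\lceil(n+1)/2\rceil$.

**Corollary 4.2.** *Let $A$ be connected, and let each of $w^1,\dots,w^K\in W$ be obtained from its predecessor by a safe step, starting from $w^0\in W$. Then*

$$K\ \ge\ \sqrt{(n-1)/8}\ \ln\bigl(g(w^0)/g(w^K)\bigr).$$

**Proof.** Consider a safe step from $s$ to $t$, and put $g=e^{\mathrm T}s$, $\hat g=e^{\mathrm T}t$. Parts (b) and (c) give $\|r\|^2-r_i^2\le8t_i$. Summing over $i$, we get $(n-1)\|r\|^2\le8\hat g$. Therefore

$$g-\hat g=\sum_j\sqrt{s_j}\,r_j\le\sqrt{8g\hat g/(n-1)}.$$

If $g\ge\hat g$, then $\ln(g/\hat g)\le(g-\hat g)/\sqrt{g\hat g}$. So each step lowers $\ln g$ by at most $\sqrt{8/(n-1)}$. □

For comparison we need an upper bound. The next proposition rearranges estimates of Roos, Terlaky and Vial [15], and is included for completeness.

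**Proposition 4.1.** *Let $0<\sigma<1$ and $n(1-\sigma)^2\le4\sigma/3$. Then the schedule $t^k=\sigma^k\mu_0e$ is $(\frac12,\frac32)$-valid for every $A$.*

**Proof.** Suppose that $w\in W$, $g(w)=n\mu$ and $\Phi\equiv\sum_j(\mu/f_j(w)-1)\le\frac23$. This holds at $w^0$. For the target $\sigma\mu e$,

$$\|r\|^2=\mu\bigl(n(1-\sigma)^2+\sigma^2\Phi\bigr)\le2\sigma\mu.$$

The numbers $h_j=\Delta x_j\Delta z_j/(\sigma\mu)$ sum to zero, and $h_j\le r_j^2/(4\sigma\mu)$ by (2.4). So the positive $h_j$ sum to at most $\frac12$, and the negative ones to at least $-\frac12$. By (2.2), the new point lies in $W$ and satisfies (3.1). The new value of $\Phi$ is

$$\sum_j\frac{h_j^2}{1+h_j}\le\frac13\cdot\frac12+1\cdot\frac12=\frac23.$$

The result follows by induction. □

Theorem 4.2 and Proposition 4.1 together give the following.

**Corollary 4.3.** *Fix $0<\gamma\le\frac12$ and $\beta\ge\frac32$. For connected $A$ and $0<\varepsilon<1$, let $K(A,\varepsilon)$ be the least length of a $(\gamma,\beta)$-valid schedule with $e^{\mathrm T}t^K\le\varepsilon\,e^{\mathrm T}t^0$. Then, as $n\to\infty$ and uniformly in $A$ and $\varepsilon$,*

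$$(1-o(1))\sqrt{n/8}\,\ln(1/\varepsilon)\ \le\ K(A,\varepsilon)\ \le\ \Bigl\lceil(1+o(1))\sqrt{3n/4}\,\ln(1/\varepsilon)\Bigr\rceil.$$

We turn to the proofs of the theorems. The product (2.4) depends on $P_D$ only through its $i$th column. The plan is to show that this column can be prescribed almost freely once its signs are given.

**Lemma 4.1.** *Let $P$ be an orthogonal projection such that*

$$Pe_i=\frac{e_i+\tau u}{1+\tau^2},\qquad u_i=0,\quad\|u\|=1,\quad\tau\in\mathbb R. \tag{4.1}$$

*Then, with $\lambda=u^{\mathrm T}r$,*

$$\pi_i(P,r)=\left(\frac{\lambda\tau^2+2r_i\tau-\lambda}{2(1+\tau^2)}\right)^2-\frac{\lambda^2}4.$$

**Proof.** Since $P$ is symmetric, $(Pr)_i=(r_i+\tau\lambda)/(1+\tau^2)$ and $(r-Pr)_i=(\tau^2r_i-\tau\lambda)/(1+\tau^2)$. After multiplication by $(1+\tau^2)^2$, both sides of the identity equal $\tau^2r_i^2+\tau(\tau^2-1)r_i\lambda-\tau^2\lambda^2$. □

The next lemma is a form of the existence of weighted analytic centers [10]. For electrical networks, the idea of prescribing the products $\xi_j\zeta_j$ within a given orientation appears in Abrams and Kenyon [1].

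**Lemma 4.2.** *Let $(\xi^0,\zeta^0)$ be an $i$-pair, and let $J$ be a non-empty set of indices $j\ne i$ with $\xi_j^0\zeta_j^0>0$. Let $u$ be a unit vector with support $J$ such that $u_j\xi_j^0>0$ on $J$. Then there is an $i$-pair $(\xi,\zeta)$ with*

$$\xi_i=\xi_i^0,\qquad \xi_j\zeta_j=u_j^2\quad(j\ne i),\qquad u_j\xi_j>0\quad(j\in J).$$

*If $J$ contains every $j\ne i$, then $\xi$ can be chosen to depend continuously on $u$.*

**Proof.** Let

$$Q=\{\xi\in N:\ \xi_i=\xi_i^0,\ \ \zeta_j^0\xi_j\ge0\text{ for all }j\ne i\}.$$

On $Q$ we have $\sum_{j\ne i}\zeta_j^0\xi_j=-\zeta_i^0\xi_i^0$. So the projection of $Q$ onto the coordinates in $J$ is a bounded polyhedron. The function $\sum_{j\in J}u_j^2\ln(\zeta_j^0\xi_j)$ is finite at $\xi^0$. It therefore attains its maximum over $Q$ at some $\xi$ with $\zeta_j^0\xi_j>0$ on $J$.

The Karush–Kuhn–Tucker conditions give $\zeta\in N^\perp$ with $\zeta_j=u_j^2/\xi_j$ on $J$. For $l\notin J\cup\{i\}$ they give $\zeta_l=\nu_l\zeta_l^0$, where the multiplier $\nu_l$ satisfies $\nu_l\zeta_l^0\xi_l=0$. This is the required pair.

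If $J$ contains every $j\ne i$, the maximizer is unique and lies in the relative interior of $Q$, and the Hessian along $Q$ is negative definite. Continuity follows from the implicit function theorem. □

**Lemma 4.3.** *Let $(\xi^0,\zeta^0)$ be an $i$-pair with $\xi_j^0\zeta_j^0>0$ for all $j\ne i$. Let $u$ be a unit vector with $u_i=0$ and $u_j\xi_j^0>0$ for $j\ne i$, and let $u^{\mathrm T}r\ne0$. Then there is a positive diagonal matrix $D$, depending continuously on $(u,r)$, such that*

$$\pi_i(P_D,r)=-(u^{\mathrm T}r)^2/4.$$

**Proof.** Take $(\xi,\zeta)$ from Lemma 4.2. By orthogonality, $\xi_i\zeta_i=-1$. With $\lambda=u^{\mathrm T}r$, the equation $\lambda\tau^2+2r_i\tau-\lambda=0$ has one root of each sign. Let $\tau$ be the root with the sign of $\xi_i$, and put

$$d_i=\tau\xi_i,\qquad d_j=\xi_j/u_j\quad(j\ne i).$$

These numbers are positive and continuous in $(u,r)$. The vector $D^{-1}\xi=u+e_i/\tau$ is fixed by $P_D$, and $D\zeta=u-\tau e_i$ is annihilated by it. Subtracting, we obtain (4.1), and Lemma 4.1 applies. □

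Coordinates with unfavorable signs will be removed by scaling them to zero or infinity. This is deletion and contraction in the sense of matroid theory.

**Lemma 4.4.** *Let $(\xi,\zeta)$ be an $i$-pair, let $J$ be any set of indices $j\ne i$ with $\xi_j\zeta_j>0$, and put $F=J\cup\{i\}$. There is a subspace $N'$ of $\mathbb R^F$ with the following properties.*

(a) *$N'$ has an $i$-pair whose two members have the same signs as $\xi$ on $J$.*

(b) *Let $P'$ be the orthogonal projection onto $(D')^{-1}N'$, where $D'$ is any positive diagonal matrix. Then some sequence of projections $P_D$ converges to a block diagonal matrix $P'\oplus P''$.*

**Proof.** By Lemma 4.2, or by taking the zero pair if $J$ is empty, we may assume that $\xi_l\zeta_l=0$ for all $l\notin F$. We remove these indices one at a time.

Suppose that $\xi_l=0$. Let $N_1$ consist of the vectors of $N$ that vanish at $l$, with that coordinate dropped. The restrictions of $\xi$ and $\zeta$ lie in $N_1$ and $N_1^\perp$. Fix $d_j$ for $j\ne l$, and let $P_1$ be the corresponding projection for $N_1$. If all vectors of $N$ vanish at $l$, then $P_D=P_1\oplus0$. Otherwise $N$ is spanned by $N_1$ and a vector $\eta$ with $\eta_l=1$. As $d_l\to0$, we have $d_lD^{-1}\eta\to e_l$, and so $P_D\to P_1\oplus1$.

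If instead $\zeta_l=0$, apply the same argument to $N^\perp$ and to the complementary projection onto $DN^\perp$, with $d_l\to\infty$.

A limit of limits of projections $P_D$ is again such a limit. Repeating the step therefore proves (a) and (b). □

The last lemma is a classical fact about bounded regions of hyperplane arrangements (see [5]). We give a direct proof.

**Lemma 4.5.** *If $A$ is connected, then for each $i$ there is an $i$-pair with $\xi_j\zeta_j>0$ for all $j\ne i$.*

**Proof.** For any $D$, put

$$\xi=DP_De_i\in N,\qquad \zeta=D^{-1}(P_De_i-e_i)\in N^\perp. \tag{4.2}$$

For $j\ne i$, both $\xi_j$ and $\zeta_j$ have the sign of

$$(P_D)_{ij}=-d_id_j\,a_i^{\mathrm T}(AD^2A^{\mathrm T})^{-1}a_j,$$

where $a_1,\dots,a_n$ are the columns of $A$. It suffices to show that none of these rational functions of $d$ vanishes identically, for then some $d>0$ makes them all nonzero.

Take a circuit containing $i$ and $j$, remove $j$, and extend the rest to a basis $B$. When $d$ is the indicator vector of $B$, the expression $a_i^{\mathrm T}(AD^2A^{\mathrm T})^{-1}a_j$ is the coefficient of $a_i$ in the expansion of $a_j$ in this basis. That coefficient is nonzero, by the choice of the circuit. □

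**Proof of Theorem 4.1.** By (2.2) and (2.4), part (a) says that $\inf_D\pi_i(P_D,r)=-\omega_i(r)/4$.

Let $P=P_D$. Since $P$ is an orthogonal projection, $\sum_{j\ne i}P_{ij}^2=P_{ii}(1-P_{ii})$. If $P_{ii}$ is $0$ or $1$, then $\pi_i(P,r)=0$. Otherwise (4.1) holds for some $u$ and $\tau>0$. The pair (4.2) and its negative are $i$-pairs, with the signs of $u$ and $-u$ off $i$. By the Cauchy–Schwarz inequality,

$$\pm u^{\mathrm T}r\ \le\sum_{j:\ \pm u_jr_j>0}|u_jr_j|\ \le\ \sqrt{\omega_i(r)}.$$

Lemma 4.1 now gives $\pi_i(P,r)\ge-\omega_i(r)/4$.

For the reverse inequality, take an $i$-pair attaining $\omega_i(r)$, and let $J$ be the set of indices counted in its sum. Let $N'$ be given by Lemma 4.4. If $J$ is non-empty, apply Lemma 4.3 to $N'$ with $u_j=r_j/\sqrt{\omega_i(r)}$ on $J$. This gives a projection $P'$ with $\pi_i(P',r_F)=-\omega_i(r)/4$. If $J$ is empty, then $P'$ is the scalar $0$ or $1$, and the same equality holds. By Lemma 4.4(b), this value is a limit of values $\pi_i(P_D,r)$. Part (a) follows.

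If $\omega_i(r)>4t_i$ for some $i$, then (a) gives data for which $\hat x_i\hat z_i<0$. Suppose instead that $\omega_i(r)\le4t_i$ for all $i$. Then $t\ge0$ and $\hat x_i\hat z_i\ge0$, while $\hat x_i/x_i+\hat z_i/z_i>0$ by (2.2). So $\hat x_i$ and $\hat z_i$ are nonnegative, and they are positive if the inequality is strict. This is (b).

The upper bound in (c) is clear. For the lower bound, take the pair of Lemma 4.5. Every $j\ne i$ with $r_j\ne0$ is counted either for this pair or for its negative. □

In Theorem 4.2 we cannot choose the $k$th iterate freely, because it is determined by the preceding steps. We use a fixed point argument to find data that lead the algorithm to a bad point at the required moment.

**Proof of Theorem 4.2.** Fix $k$ and $i$. Write $t=t^k$ and $\hat t=t^{k+1}$, and let $t(J)=\sum_{j\in J}t_j$. Take the pair of Lemma 4.5, and let $J$ be the set of indices $j\ne i$ at which it is positive. We claim that

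$$t(J)-\hat t(J)\ \le\ (\beta-1)t_i+2\sqrt{\hat t_i\,t(J)}. \tag{4.3}$$

Put $a=t(J)-(\beta-1)t_i$. We may assume that $a>\hat t(J)$, since otherwise (4.3) is trivial. In particular, $J$ is non-empty. Let $F$ and $N'$ be as in Lemma 4.4.

We first show that the schedule, restricted to $F$, is $(\gamma,\beta)$-valid for $N'$. Take a starting point for $N'$ with scaling $D'$, and a sequence $P_D\to P'\oplus P''$ as in Lemma 4.4(b). For each member of the sequence, run the algorithm on the subspace $D^{-1}N$ from the point $x_j=z_j=\sqrt{t_j^0}$. These are scaled runs for $A$, so their iterates are positive and satisfy (3.1).

By induction on the iteration number, these iterates converge to those for the range of $P'\oplus P''$. Indeed, the step is continuous at positive points, and a limit of positive points satisfying (3.1) is again positive and satisfies (3.1). The limiting run splits into two blocks. Its $F$-block is a scaled copy of the given run for $N'$, which proves the validity.

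From now on we work with $N'$. Its starting points are parametrized by $\theta\in\mathbb R^F$, the vector of logarithms of the initial scaling factors $\sqrt{x_j/z_j}$. Write the corresponding vector for the $k$th iterate as $\theta+B(\theta)$. The map $B$ is continuous. It is also bounded. Indeed, by (2.2) and (3.1), the positive ratios $\hat x_j/x_j$ and $\hat z_j/z_j$ in each step have a sum bounded above and a product bounded away from zero, uniformly in $\theta$.

The complementarity vector $s(\theta)$ of the $k$th iterate is continuous in $\theta$ and lies in the compact set

$$\Sigma=\{s\in\mathbb R^F:\ \gamma t_F\le s\le\beta t_F,\ \ s(F)=t(F)\}.$$

Every $s\in\Sigma$ has $s(J)\ge a>\hat t(J)$. Given $s\in\Sigma$, define $r$ by (2.3) with target $\hat t_F$. Put $u_i=0$ and $u_j=\sqrt{s_j/s(J)}$ on $J$. Then

$$\lambda(s)\equiv u^{\mathrm T}r=\frac{s(J)-\hat t(J)}{\sqrt{s(J)}}\ \ge\ \frac{a-\hat t(J)}{\sqrt a}\ >\ 0. \tag{4.4}$$

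Lemma 4.3 gives a scaling for which $\pi_i=-\lambda(s)^2/4$. Its vector of logarithms $\Psi(s)$ is continuous on $\Sigma$, and hence bounded.

The map $\theta\mapsto\Psi(s(\theta))-B(\theta)$ is continuous and has bounded range. By Brouwer's theorem it has a fixed point $\theta$. In the run from this starting point, the logarithm of the scaling at the $k$th iterate is exactly $\Psi(s(\theta))$. Consequently

$$0<f_i(w^{k+1})=\hat t_i-\lambda(s(\theta))^2/4.$$

With (4.4), this gives $a-\hat t(J)\le2\sqrt{\hat t_i\,a}$. Since $a\le t(J)$, we obtain (4.3).

The negative of the original pair gives (4.3) for the set $J'$ of the remaining indices $j\ne i$. Put $g=e^{\mathrm T}t$ and $\hat g=e^{\mathrm T}\hat t$. Add the two inequalities, and use $t_i-\hat t_i\le t_i$ and $\sqrt{t(J)}+\sqrt{t(J')}\le\sqrt{2g}$. The result is

$$g-\hat g\le2\beta t_i+\sqrt{8g\,\hat t_i}.$$

Averaging over $i$ yields $g-\hat g\le2\beta g/n+\sqrt{8g\hat g/n}$. This proves the theorem if $\hat g\le g$, and the other case is trivial. □

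## 5. The number $\kappa(A)$

Vavasis and Ye [17] showed that no primal or dual variable grows by more than the factor $n$ along the central path as $\mu$ decreases. For a given matrix, the exact factor is $\kappa$.

**Proposition 5.1.** *Let $0<\sigma<1$. The supremum of*

$$\frac{x_i(\sigma\mu)}{x_i(\mu)}+\frac{z_i(\sigma\mu)}{z_i(\mu)} \tag{5.1}$$

*over all data, all $\mu>0$ and all $i$ equals $1+\sigma+(\kappa-1)(1-\sqrt\sigma)^2$. Consequently, $\kappa$ is the least constant $C$ such that $x(\mu')\le Cx(\mu)$ and $z(\mu')\le Cz(\mu)$ for all data and all $0<\mu'<\mu$.*

**Proof.** Let $\bar w$ be the midpoint of $w(\mu)$ and $w(\sigma\mu)$. Their difference $\Delta w$ solves (2.1) at $\bar w$ with right-hand side $(1-\sigma)\mu e$. The Cauchy–Schwarz inequality gives $4f_j(\bar w)\ge(1+\sqrt\sigma)^2\mu$, so that $0<r_j\le2(1-\sqrt\sigma)\sqrt\mu$. By Theorem 4.1(a),

$$\Delta x_i\Delta z_i\ge-(\kappa-1)(1-\sqrt\sigma)^2\mu.$$

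The expression (5.1) equals $1+\sigma-\Delta x_i\Delta z_i/\mu$, and the upper bound follows. If $\kappa=1$, equality holds because these products sum to zero.

Let $\kappa\ge2$. Lemmas 4.4 and 4.2, followed by a rescaling of $\zeta$, give a subspace $N'$ on $\kappa$ coordinates $J\cup\{i\}$ and an $i$-pair for it with

$$\xi_j>0,\quad\xi_j\zeta_j=1\quad(j\in J),\qquad \xi_i\zeta_i=1-\kappa.$$

Put $x_J=\xi_J$, $z_J=\zeta_J$, $x_i=\tau$ and $z_i=1/\tau$. This point is central with $\mu=1$. With $\rho=1-\sqrt\sigma$, let $\hat x=x-\rho\xi$ and $\hat z=z-\rho\zeta$. On $J$ these vectors are positive and have products $\sigma$.

At the index $i$, the sum $\hat x_i/x_i+\hat z_i/z_i=2-\rho(\xi_i/\tau+\zeta_i\tau)$ takes every real value as $\tau>0$ varies. Choose $\tau$ so that it equals $1+\sigma+(\kappa-1)\rho^2$. Since

$$(1-\hat x_i/x_i)(1-\hat z_i/z_i)=-(\kappa-1)\rho^2,$$

the two ratios have product $\sigma$, and both are positive. So $(\hat x,\hat z)$ is the central point with parameter $\sigma$, and the bound is attained for $N'$.

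After scaling so that $x(1)=z(1)=e$, the central point with parameter $\sigma$ depends continuously on the projection, by the implicit function theorem. By Lemma 4.4(b), the bound is therefore approached for $A$.

For the last assertion, note that the two ratios in (5.1) have product $\sigma$. If $\kappa=1$, they are $1$ and $\sigma$. If $\kappa\ge2$, the supremum is convex in $\sqrt\sigma$ with end values $\kappa$ and $2$, so it is at most $\kappa$. As $\sigma\to0$, it tends to $\kappa$ while the smaller ratio tends to zero. □

For network problems, finding the longest safe step contains a classical combinatorial problem.

**Proposition 5.2.** *Computing $\kappa(A)$ is NP-hard, even when $A$ is a connected node-arc incidence matrix.*

**Proof.** Let $H$ be a loopless digraph with $p$ nodes and $q\ge1$ arcs, and let $\alpha$ be the largest number of arcs in an acyclic subgraph. Replace each arc by $M\ge1$ parallel copies. Add two nodes $o$ and $o'$, the arcs $(o,h)$ and $(h,o')$ for every node $h$ of $H$, and the arc $(o',o)$. The resulting graph is 2-connected and has $n=Mq+2p+1$ arcs.

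Let $A$ be its incidence matrix with one row removed. Then $N$ consists of the circulations and $N^\perp$ of the potential differences. We claim that

$$\kappa(A)=M\alpha+2p+1. \tag{5.2}$$

The arcs on which a potential difference is positive form an acyclic set. Such a set contains at most $M\alpha$ of the copies and at most $2p$ of the added arcs. So $\kappa-1\le M\alpha+2p$.

Conversely, order the nodes with $o$ first and $o'$ last, so that $\alpha$ arcs of $H$ point forward. On each arc, let $\zeta$ be the position of the head minus that of the tail. Send one unit of flow around every triangle $o,h,o'$. For each copy with ends $h$ before $h'$, also send one unit around the cycle $o,h,h',o'$ through that copy, traversing it backward if necessary. The resulting circulation $\xi$ has the sign of $\zeta$ on every arc except $i=(o',o)$. This $i$-pair is positive on $M\alpha+2p$ arcs, which proves (5.2).

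For $M=1$, the number $n-\kappa(A)=q-\alpha$ is the size of a minimum feedback arc set of $H$. Computing it is NP-hard [8]. □

For connected $A$, Corollary 4.1 encloses $\delta(A)$ in an interval whose ends have ratio less than $\sqrt2$, merely by counting columns. Under the Unique Games Conjecture, it is NP-hard to achieve any smaller constant ratio. Indeed, under that conjecture and for every $\eta>0$, it is NP-hard to distinguish digraphs, with parallel arcs allowed, having $\alpha\ge(1-\eta)q$ from those having $\alpha\le(\frac12+\eta)q$ [6]. With $M=\lceil(2p+1)/\eta\rceil$, formula (5.2) gives $\kappa\ge(1-\eta)n$ in the first case and $\kappa\le(\frac12+2\eta)n$ in the second.

## 6. Remarks

The threshold $\delta(A)$ is exact for a step from the central path, and hence for an idealized method that recenters exactly after each step. Without recentering it is necessary but not sufficient. Take $A=(1\ \ 1)$, $x^0=(0.45,0.55)^{\mathrm T}$ and $z^0=(11,9)^{\mathrm T}$, and multiply the parameter by $\frac15$ at each iteration. The first step is safe, since $\frac15>3-2\sqrt2$, but the second gives $z_2\approx-0.04$. Corollary 4.3 determines the best rate for a whole run only up to the factor $\sqrt6$. We have not found its exact value.

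Theorem 4.2 and Corollary 4.2 do not bound the number of iterations of methods that choose a step after inspecting the Newton direction, as suggested in the last section of [12]. They do show that, within the framework of Section 3, some adaptation to the data is necessary to improve on $\sqrt n$. For example, Corollary 4.3 applies to a single row without zeros. So no weights chosen from $A$ alone can give Algorithm 3.1 a valid schedule whose length depends on the rank in the manner of [9].

Finally, the need for short steps is visible in the central path itself. By Proposition 5.1, a complementarity product at the midpoint of $w(\mu)$ and $w(\sigma\mu)$ can be arbitrarily close to

$$\mu\left(\frac{1+\sigma}2+\frac{(\kappa-1)(1-\sqrt\sigma)^2}4\right).$$

For connected $A$, even the chord between two exact central points therefore keeps all products within a fixed multiple of $\mu$, for all data, only if $1-\sigma=O(1/\sqrt n)$.
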